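# Significance Limits for Averages of Gaussian Measurements with Hidden Correlations

Claude

*Autonomous unpublished manuscript*

### Abstract

Confidence intervals for the common mean of $n$ jointly Gaussian measurements with known variances are studied when the hidden covariances agree with a common value within a relative spread $\varepsilon$. Coverage $1-\alpha\ge2/3$ is required for all such covariances, and the expected length is evaluated for independent data. For equal errors $\sigma$ and fixed $\varepsilon,\eta>0$, the optimal length is of order $\sigma n^{-1/4}\alpha^{-1/2}$ if $\alpha\ge n^{-1/2+\eta}$. If $\alpha\le n^{-1/2-\eta}$, no procedure improves on a single measurement by more than a constant factor. Neither law holds for an exactly common covariance. For $\alpha\ge n^{-1/4}$, power-law growth in $1/\alpha$ sets in at $2\varepsilon\ln(1/\alpha)=1$. All results extend to unequal variances.

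## 1 Introduction

Measurements which share a source of uncertainty tend to agree too well. Schmelling [1, 2] proposed to read the size of such hidden correlations from the deficit in $\chi^2$ and to enlarge the error of the average accordingly. The scaling rule of [1] is motivated by a model in which all pairs of measurements have the same covariance.

In applications the covariances are at best roughly equal, and the enlarged error is often multiplied by three or five to judge a discrepancy. This raises the question of how much significance any treatment of hidden correlations can deliver.

This paper answers the question for jointly Gaussian data with known variances. For equal errors, an exactly common covariance permits intervals which shrink with $n$ at every level $\alpha=n^{-a}$, $a>0$. With any fixed positive spread of the covariances, this remains possible for $a<1/2$ and becomes impossible for $a>1/2$. The reason is that a single coincidence in one hidden source can restore the $\chi^2$ and arbitrarily many higher moments of the residuals at once.

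Worst-case errors for unknown correlations are given in [3, 4], where the correlations are not inferred from the residuals. The distortion of the histogram of correlated Gaussians, and its Hermite expansion, are studied in [5]. The order $n^{-1/4}$ at a fixed confidence level is familiar from other problems [6]; the subject here is the dependence on $\alpha$ and $\varepsilon$. Lower bounds by moment matching and Gauss quadrature go back to work such as [7], and factor models with unequal loadings have recently served as counterexamples in multiple testing [8]. To my knowledge the two thresholds derived below are new.

After a reminder of weighted averages, the common-covariance model is solved as a benchmark. Valid intervals for unequal covariances follow. Then correlations which imitate independent data are constructed, leading to the main results and a numerical example. Two auxiliary calculations are collected in the appendix.

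## 2 Weighted Averages

Let $x_1,\dots,x_n$, $n\ge2$, be jointly Gaussian with common mean $\mu$ and covariance matrix $C$. The variances $C_{ii}=\sigma_i^2$ are known, with $0<\sigma_1\le\dots\le\sigma_n$. Angle brackets denote expectation values. The symbols $\xi,\xi_j,Z,G$ denote independent standard Gaussians with density $\phi$. For $t\ge0$,

$$\tfrac12e^{-t^2}\le P(|\xi|\ge t)\le e^{-t^2/2}.\tag{1}$$

For weights $w_i\ge0$ with unit sum, put

$$\bar x=\sum_iw_ix_i,\qquad \hat V=\sum_iw_i\left[\sigma_i^2-(x_i-\bar x)^2\right].\tag{2}$$

Since $\sum w_i(x_i-\bar x)^2=\sum w_i(x_i-\mu)^2-(\bar x-\mu)^2$, the statistic $\hat V$ is unbiased for the variance $V$ of $\bar x$, whatever the correlations. For inverse-variance weights it equals $(n-\chi^2)/\sum\sigma_i^{-2}$, the estimate of [1].

Let $W=\mathrm{diag}(w_i)$, and let $\Pi$ project orthogonally to the vector $(\sqrt{w_i})$. Diagonalizing the quadratic form in (2) gives

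$$\hat V=V-\sum_j\lambda_j(\xi_j^2-1),\tag{3}$$

where the $\lambda_j\ge0$ are the eigenvalues of $\Pi W^{1/2}CW^{1/2}\Pi$. The error $\bar x-\mu$ is a linear combination of the $\xi_j$. Write $\|\lambda\|^2=\sum\lambda_j^2$.

From now on the weights are inverse fourth powers:

$$s^{-4}=\sum_i\sigma_i^{-4},\qquad w_i=\frac{s^4}{\sigma_i^4},\qquad \nu=\frac{\sigma_1^4}{s^4}.\tag{4}$$

Here $\nu\ge1$ is an effective number of measurements. For equal errors, $\nu=n$ and $s=\sigma n^{-1/4}$.

For independent data one has $V\le s^4/\sigma_1^2\le s^2$ and $\|\lambda\|^2\le\sum w_i^2\sigma_i^4=s^4$. Hence $\langle|\hat V|\rangle\le(1+\sqrt2)s^2$. For constants $a,a'\ge0$, Jensen's inequality then shows that

$$\bar x\pm\big(a|\hat V|+a's^2\big)^{1/2}\quad\text{has expected length at most}\quad2s\,(2.5a+a')^{1/2}.\tag{5}$$

## 3 Hidden Correlations

### 3.1 The Shortest Valid Interval

Let $\mathcal C_\varepsilon$ be the set of covariance matrices with the given diagonal for which some $c\in[0,\sigma_1^2]$ satisfies

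$$|C_{ij}-c|\le\varepsilon c\qquad\text{for all }i\ne j.\tag{6}$$

Thus $\mathcal C_0$ is the model of [1]. The set $\mathcal C_\infty$ consists of all covariance matrices with the given diagonal.

For $\varepsilon<1$, decompose $C$ into the constant matrix with entries $c$, the diagonal matrix with entries $\sigma_i^2-c$, and a remainder with entries bounded by $\varepsilon c$. This gives $V\ge(1-\varepsilon)c$. The constant part is annihilated by $\Pi W^{1/2}$, so the Frobenius and operator norms of the other parts yield

$$\|\lambda\|\le s^2+\frac{\varepsilon V}{1-\varepsilon},\qquad\text{and}\qquad\max_j\lambda_j\le\frac{s^2}{\sqrt\nu}\ \text{ if }\varepsilon=0.\tag{7}$$

Throughout, $0<\alpha\le1/3$ and

$$z=\sqrt{2\ln(1/\alpha)}.$$

For small $\alpha$, this is close to the significance in standard deviations.

An interval $I$ computed from the data is called *valid* if it covers $\mu$ with probability at least $1-\alpha$ for every $\mu$ and every $C\in\mathcal C_\varepsilon$. Let $P_\mu$ be the law of independent measurements with mean $\mu$, and define

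$$\ell_\varepsilon=\inf_{I\text{ valid}}\ \sup_\mu\ \big\langle\,\text{length of }I\,\big\rangle_{P_\mu}.$$

This is the price of protection against hidden correlations when none are present. It is non-decreasing in $\varepsilon$. By (1), the interval $x_1\pm z\sigma_1$ is always valid, so

$$\ell_\varepsilon\le2z\sigma_1.\tag{8}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ suppress positive constants, which are universal unless stated otherwise.

All lower bounds start from one observation. Suppose $\ell_\varepsilon<L/6$, and choose a valid $I$ with expected length at most $L/6$ under every $P_\mu$. An interval containing both $0$ and $\mu$ has length at least $|\mu|$. Markov's inequality therefore gives

$$P_\mu(0\notin I)\ge1-\alpha-\tfrac16\ge\tfrac12\qquad\text{for }|\mu|\ge L.\tag{9}$$

On the other hand, $0\notin I$ has probability at most $\alpha$ under any mixture of zero-mean Gaussians with covariances in $\mathcal C_\varepsilon$.

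Consider such a mixture, generated from hidden variables. Suppose that on an event of probability $p$, the conditional law of the data is within total variation distance $1/12$ of some $P_\mu$ with $|\mu|\ge L$. Then (9) would force $\alpha\ge5p/12$. It follows that

$$p\ge2.5\,\alpha\quad\Longrightarrow\quad\ell_\varepsilon\ge L/6.\tag{10}$$

Distances will be bounded through $\Delta(P,P')=\int(dP/dP')^2dP'-1$. The total variation distance is at most $\frac12\sqrt\Delta$, and $1+\Delta$ is multiplicative over independent components.

### 3.2 A Common Covariance

Let $\varepsilon=0$. The inequality of Laurent and Massart [9] states that, for $\lambda_j\ge0$, the sum in (3) exceeds $2\|\lambda\|\sqrt t+2t\max\lambda_j$ with probability at most $e^{-t}$.

If $z^2\le\nu$, take $t=z^2$ and use (7). Then $V\le|\hat V|+4zs^2$ except with probability $\alpha^2$. By (1), also $|\bar x-\mu|\le z\sqrt{2V}$ except with probability $\alpha^2$. The interval $\bar x\pm\sqrt2z(|\hat V|+4zs^2)^{1/2}$ is therefore valid, and (5) gives $\ell_0\lesssim sz^{3/2}$. If $z^2>\nu$, (8) gives $\ell_0\le2sz\nu^{1/4}$.

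For the converse, take $x_i=\sqrt c\,Z+(\sigma_i^2-c)^{1/2}\xi_i$ with $c\le\sigma_1^2/4$. Let $P'_\mu$ be the conditional law given $\sqrt c\,Z=\mu$. With $r_i=c/\sigma_i^2$,

$$1+\Delta(P_\mu,P'_\mu)=\prod_i\frac{1-r_i}{\sqrt{1-2r_i}}\le e^{c^2/s^4}.$$

For $c=s^2/8$ the total variation distance is below $1/12$. The event $|Z|\ge0.2$ has probability above $5/6$, so (10) gives $\ell_0\ge s/100$.

Next take $c=\frac14s^2\min(z^2,\nu)^{1/2}$ and $L=z\sqrt c/2$. If $\ell_0<L/6$, then (9) and Cauchy–Schwarz give $P'_\mu(0\notin I)\ge\frac14e^{-z^2/16}$ for $|\mu|\ge L$. Averaging over $Z$ with (1) yields $e^{-z^2/2}\ge\frac18e^{-5z^2/16}$, which is false for $z\ge4$. For $z<4$ the bound $s/100$ suffices. This proves the benchmark.

**Result A.** *For all variances and all $\alpha\le1/3$,*

$$\ell_0\asymp s\,z\,\min(z^2,\nu)^{1/4}.\tag{11}$$

In particular, $\ell_\varepsilon\gtrsim sz$ for every $\varepsilon$.

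## 4 Valid Intervals for Unequal Covariances

Let $D=\sum\lambda_j(\xi_j^2-1)$ with arbitrary $\lambda_j\ge0$, and let $Y$ be a linear combination of the $\xi_j$ with unit variance. Appendix A shows that

$$P(v_1<D<v_2)\le\frac{v_2-v_1}{2v_1}\qquad(0<v_1<v_2),\tag{12}$$

$$P\big(|D-1|<uY^2\big)\le1.4\,u\qquad(0<u\le\tfrac14).\tag{13}$$

These are anti-concentration inequalities in the spirit of [10].

If $V=0$, every interval centered on $\bar x$ covers. Otherwise (3) allows one to take $D=1-\hat V/V$ and $Y=(\bar x-\mu)/\sqrt V$. With $u=\alpha/1.4$, (13) shows that $\bar x\pm(1.4|\hat V|/\alpha)^{1/2}$ is valid for arbitrary correlations. By (5),

$$\ell_\infty\le4s/\sqrt\alpha.\tag{14}$$

A small spread permits a shorter interval. Define

$$E=\exp\!\left[\tfrac14\max\!\left(z^2-\frac1\varepsilon,\,0\right)\right].\tag{15}$$

Let $0<\varepsilon\le1/8$ and suppose first that $V\ge s^2/\varepsilon^2$. By (7), the coefficients of $D=1-\hat V/V$, again called $\lambda_j$, satisfy

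$$\|\lambda\|\le\varepsilon^2+\frac{\varepsilon}{1-\varepsilon}\le\beta:=\frac{\varepsilon}{1-2\varepsilon}.$$

Put $t=1/(2\varepsilon)-3$, so that $2\beta t=1-4\beta$. Then

$$\langle e^{tD}\rangle=\exp\Big[\frac12\sum_{k\ge2}\frac1k\sum_j(2t\lambda_j)^k\Big]\le(4\beta)^{-1/2}\le\frac1{2\sqrt\varepsilon}.$$

Under the probability law reweighted by $e^{tD}$, the $\xi_j$ are independent with variances $1/(1-2t\lambda_j)$. Thus $D$ is a form of the same type, shifted by

$$\sum_j\frac{2t\lambda_j^2}{1-2t\lambda_j}\le\frac{2t\beta^2}{4\beta}\le\frac14.$$

For $u\le\varepsilon$, (12) bounds the reweighted probability of $|D-1|<u$ by $1.6u$. On this event $e^{-tD}\le e^{1/2-t}$. Undoing the reweighting gives

$$P\big(|\hat V|<uV\big)\le27\,u\,\varepsilon^{-1/2}e^{-1/(2\varepsilon)}.$$

For $u=\varepsilon/(54E^2)$ the right-hand side is at most $\alpha/2$.

Consequently, whatever the value of $V$, one has $V\le|\hat V|/u+s^2/\varepsilon^2$ with probability at least $1-\alpha/2$. The interval

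$$\bar x\pm\sqrt2\,z\,\big(|\hat V|/u+s^2/\varepsilon^2\big)^{1/2}$$

is therefore valid, and (5) gives $\ell_\varepsilon\lesssim zsE/\varepsilon$. This establishes

$$\ell_\varepsilon\lesssim z^3sE\tag{16}$$

for $z^{-2}\le\varepsilon\le1/8$. For $\varepsilon>1/8$, (16) follows from (14), because $\alpha^{-1/2}\le e^2E$. For $\varepsilon<z^{-2}$ it follows by monotonicity from the case $\varepsilon=z^{-2}$. Hence (16) holds for all $\varepsilon>0$.

## 5 Correlations which Imitate Independence

### 5.1 Two Hidden Sources

In Sections 5.1–5.3, units are chosen such that $\sigma_1=1$, so $s=\nu^{-1/4}$. Let $0<\varepsilon\le1$, $0<b\le1/2$ and $c=e^{-10}b$. Consider

$$x_i=\sqrt c\,(Z+y_iG)+\big(\sigma_i^2-c-cy_i^2\big)^{1/2}\xi_i.\tag{17}$$

The sensitivities $y_i$ are drawn independently from a symmetric law with finite support in $[-\sqrt\varepsilon,\sqrt\varepsilon]$. Given the $y_i$, the data are Gaussian with mean zero, the correct variances, and covariances $c(1+y_iy_j)$. So (17) is a mixture over $\mathcal C_\varepsilon$.

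The source $Z$ shifts all measurements, and on its own it would leave a deficit in their scatter. The source $G$ repairs this deficit when it happens to lie near a value $g$.

Let $H_k$ be the Hermite polynomials, defined by $e^{tx-t^2/2}=\sum H_k(x)t^k/k!$. For an integer $m\ge1$, the law of $y$ and the number $g$ are required to satisfy

$$H_k(g)\,\langle y^k\rangle=\langle\xi^k\rangle\quad(0\le k\le2m-1),\qquad1\le g\le4\sqrt{m/\varepsilon}.\tag{18}$$

For $m=2$, a solution is $y=\pm\sqrt\varepsilon$ with $g^2=1+1/\varepsilon$. Appendix B constructs a solution for every $m$, with $g^2=16m/\varepsilon$.

Condition on $Z$ and on $G=\gamma$, but not on the $y_i$. The residuals $e_i=(x_i-\sqrt cZ)/\sigma_i$ are then independent, and $\langle e^{te_i-t^2/2}\rangle=F_\gamma(t\sqrt c/\sigma_i)$, where

$$F_\gamma(t)=e^{-t^2/2}\big\langle e^{ty\gamma-t^2y^2/2}\big\rangle=1+\sum_{k\ge2}a_k(\gamma)\,t^k.$$

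The linear term vanishes by symmetry. Equation (18) says that $a_k(g)=0$ for $2\le k<2m$.

The density of $e_i$ is a finite mixture of Gaussians with variances below one, so its ratio to $\phi$ is square integrable with respect to $\phi$. Parseval's identity for Hermite polynomials gives its divergence from the standard Gaussian:

$$\Delta_i=\sum_{k\ge2}k!\,a_k(\gamma)^2\left(\frac c{\sigma_i^2}\right)^k\le\frac{\Delta_1}{\sigma_i^4}.\tag{19}$$

For $g\le\gamma\le g+1$ one has $|y|\gamma\le5\sqrt m$. On the complex circle $|t|=\sqrt k$, therefore,

$$|F_\gamma(t)|\le e^{k+5\sqrt{mk}},\qquad|\partial_\gamma F_\gamma(t)|\le\sqrt k\,e^{k+5\sqrt{mk}}.$$

Cauchy's estimate, together with $k!\le k^k$ and $2\sqrt{mk}\le m+k$, yields

$$\sqrt{k!}\,|a_k(g)|\le e^{5k}\quad(k\ge2m),\qquad\sqrt{k!}\,|a_k'(\gamma)|\le e^{5k+3m}\quad(k\ge2).$$

Inserting these into (19) and using the triangle inequality gives

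$$\sqrt{\Delta_1}\le\sqrt2\,\big[\,b^m+(\gamma-g)\,e^{3m}b\,\big].\tag{20}$$

Assume now that

$$\sqrt\nu\,b^m\le\tfrac1{20},\qquad\text{and put}\qquad\delta=\tfrac1{20}e^{-3m}\min\!\left(\frac1g,\frac1{b\sqrt\nu}\right).\tag{21}$$

For $g\le\gamma\le g+\delta$, (19) and (20) give $\sum\Delta_i\le\nu\Delta_1\le0.02$. The conditional law of all the data is then within total variation distance $\frac12(e^{0.02}-1)^{1/2}<1/12$ of $P_{\sqrt cZ}$.

The window $g\le G\le g+\delta$ has probability at least $\delta\phi(g+\delta)\ge\delta e^{-g^2/2}/3$. Intersect it with the independent event $|Z|\ge\zeta$, where $\zeta>0$, and apply (1) and (10) with $L=\zeta\sqrt c$. Under (18) and (21), this gives the criterion

$$e^{-\zeta^2-3m-g^2/2}\,\min\!\left(\frac1g,\frac1{b\sqrt\nu}\right)\ge300\,\alpha\quad\Longrightarrow\quad\ell_\varepsilon\ge10^{-3}\zeta\sqrt b.\tag{22}$$

Matching more moments costs a factor exponential in $m/\varepsilon$, but the factor $1/\sqrt\nu$ is paid only once.

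### 5.2 The Threshold in the Spread

Let $\varepsilon\le1$ and use the two-valued solution of (18), with $m=2$. Put

$$T=\min(E,\nu^{1/8}),\qquad\kappa=10^{-6},\qquad b=\kappa T^2/\sqrt\nu,\qquad\zeta=1.$$

Then $b\le\kappa$ and $\sqrt\nu b^2\le\kappa^2$, so (21) holds.

If $E>1$ and $\kappa T^2\ge g$, the left-hand side of (22) is at least

$$\frac{e^{-7.5}\,e^{-1/(2\varepsilon)}}{\kappa E^2}=\frac{e^{-7.5}\alpha}{\kappa}>300\,\alpha.$$

Hence $\ell_\varepsilon\ge10^{-6}sT$.

In the remaining cases, either $T=1$, or $E>1$ and $\kappa T^2<g\le\sqrt2z$. Then $\ell_\varepsilon\gtrsim sz\gtrsim sT$ by Result A. Finally, replacing $\varepsilon>1$ by $1$ changes $E$ by at most a factor $e^{1/4}$. Together with (16), this proves the first main result.

**Result B.** *For all variances, all $0<\varepsilon\le\infty$ and all $\alpha\le1/3$, with $E$ as in (15),*

$$s\,\min(E,\nu^{1/8})\ \lesssim\ \ell_\varepsilon\ \lesssim\ z^3\,s\,E.\tag{23}$$

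If $\alpha\ge\nu^{-1/4}$, then $E\le\nu^{1/8}$ and the two sides differ only by $z^3$. In this range, as $z\to\infty$ with $\rho=\varepsilon z^2>0$ fixed,

$$\ell_\varepsilon=s\,\alpha^{-\frac12\max(1-1/\rho,\,0)+o(1)}.$$

The exponent leaves zero exactly at $\varepsilon z^2=1$.

### 5.3 The Threshold in the Confidence Level

Fix $0<\eta<1/2$ and $\varepsilon>0$. In this subsection constants may depend on both. For the lower bounds, monotonicity allows the assumption $\varepsilon\le1$.

Use the solution of (18) with $g^2=16m/\varepsilon$. Since $g\le e^{2m/\varepsilon}$, the left-hand side of (22) is at least

$$e^{-\zeta^2-13m/\varepsilon}\,\min\!\left(1,\frac1{b\sqrt\nu}\right).\tag{24}$$

*First let $\alpha\ge\nu^{-1/2+\eta}$.* Choose

$$m=\left\lceil\frac1{2\eta}\right\rceil,\qquad\zeta=1,\qquad\kappa=\frac{e^{-1-13m/\varepsilon}}{300},\qquad b=\frac{\kappa}{\alpha\sqrt\nu}.$$

Then $b\le\kappa\nu^{-\eta}$, so (21) holds. If $\alpha\le\kappa$, expression (24) equals $300\alpha$, and (22) gives $\ell_\varepsilon\gtrsim s/\sqrt\alpha$. If $\alpha>\kappa$, the same bound follows from $\ell_\varepsilon\ge s/100$.

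*Now let $\alpha\le\nu^{-1/2-\eta}$.* With $\theta=2\eta/(1+2\eta)$, this reads $\nu^{-1/2}\ge\alpha\,e^{\theta z^2/2}$. Choose

$$m=\left\lceil\frac{\theta\varepsilon z^2}{104}\right\rceil,\qquad\zeta^2=\frac{\theta z^2}8,\qquad b=\frac1{20}\,e^{-52/(\theta\varepsilon)}.$$

Then $b^m\le\alpha/20\le\nu^{-1/2}/20$, so (21) holds again. Expression (24) is at least

$$\alpha\,\exp\!\left(\frac{\theta z^2}4-\frac{13}\varepsilon\right).$$

This exceeds $300\alpha$ once $z\ge z_0(\varepsilon,\eta)$. As $b$ does not depend on $z$ or $\nu$, (22) gives $\ell_\varepsilon\gtrsim z$. If $z<z_0$, then $\nu\le\alpha^{-2}$ is bounded, and Result A gives $\ell_\varepsilon\gtrsim sz\gtrsim z$.

Restoring the units and using (14) and (8) proves the second main result.

**Result C.** *Let $0<\varepsilon\le\infty$ and $0<\eta<1/2$. For all variances and all $\alpha\le1/3$, with constants depending only on $\varepsilon$ and $\eta$,*

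$$\ell_\varepsilon\asymp\begin{cases}s/\sqrt\alpha&\text{for }\ \alpha\ge\nu^{-1/2+\eta},\\[2pt]\sigma_1\sqrt{\ln(1/\alpha)}&\text{for }\ \alpha\le\nu^{-1/2-\eta}.\end{cases}\tag{25}$$

The orders do not depend on $\varepsilon$. In both ranges, knowing that the covariances agree to one percent is thus worth only a constant factor over knowing nothing about them.

### 5.4 A Numerical Example

The constants above are far from optimal, and a direct calculation illustrates the effect better. Take $n=10^6$ measurements with unit errors. A test of $\mu=0$ is required to detect every $|\mu|\ge0.4$ with probability at least $1/2$ when the data are independent. Nominally this is an effect of 400 standard deviations.

Under an exactly common covariance $c$, reject if $|\bar x|\ge0.397$ and $\chi^2\ge n-200$. The detection probability is at least $0.55$. The two statistics are independent, and $\chi^2$ is $1-c$ times a chi-square variable with $n-1$ degrees of freedom. Chernoff's bound limits the false alarm probability to

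$$\max_{0\le c\le1}\ \exp\!\left[-\frac{0.0788}{c+10^{-6}}-\frac{n-1}4\max(c-0.0002,\,0)^2\right]<10^{-9}.$$

Now use the form (17) with $c=0.016$ and $y=\pm1/\sqrt2$, so that every correlation is $0.008$ or $0.024$. With $v=0.024$ and $r=0.008\,G^2/(1-v^2)$, a Gaussian integral gives

$$1+\Delta_i=(1-v^2)^{-1/2}e^{-vr}\cosh r.$$

For $|G^2-3|\le0.05$, the inequality $\ln\cosh r\le r^2/2$ yields $n\ln(1+\Delta_i)<0.17$. The total variation distance from $P_{\sqrt cZ}$ is then below $0.22$.

This window has probability above $0.0051$, and $|\sqrt cZ|\ge0.4$ has probability above $0.0015$. For some assignment of the signs $y_i$, every test with the required power therefore has a false alarm probability above

$$0.0051\times0.0015\times(0.5-0.22)>2\times10^{-6}.$$

Five standard deviations correspond to $5.7\times10^{-7}$. That level is comfortably reached in $\mathcal C_0$, and no test with the required power reaches it in $\mathcal C_{1/2}$.

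## 6 Summary and Conclusions

For jointly Gaussian measurements with known variances, the common-covariance model has been shown to be unstable at high significance. With equal errors and $\alpha=n^{-a}$, $a>0$, it permits intervals of length $\sigma n^{-1/4}(\ln n)^{3/4}$, up to constants. Any fixed positive spread changes this to $\sigma n^{-(1-2a)/4}$ for $a<1/2$ and to $\sigma\sqrt{\ln n}$ for $a>1/2$. For $\alpha\ge\nu^{-1/4}$, a power-law loss in $1/\alpha$ is avoided precisely when the spread is asymptotically at most $1/z^2$.

The results also show how far the approach of [1] can be improved. In the first range of (25), the variance estimate (2) with weights (4) attains the optimal order, provided its modulus is used and the Gaussian quantile is replaced by $\sqrt{1.4/\alpha}$. In the second range the most precise single measurement does so. In these ranges no further diagnostic of the residuals gains more than a constant factor.

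The optimal constants, the factor $z^3$ in (23), the dependence on $\varepsilon$ for $E>\nu^{1/8}$, and the precise behavior for $\alpha=\nu^{-1/2+o(1)}$ remain open.

## Appendix: Auxiliary Calculations

### A. Gaussian Quadratic Forms

To prove (12) and (13), first allow real coefficients in $D=\sum\lambda_j(\xi_j^2-1)$. Let $\lambda_-$ be the sum of the moduli of the negative ones. The function

$$M(t)=\prod_j(1-2\lambda_jt)^{-1/2}e^{-\lambda_jt}$$

continues $\langle e^{tD}\rangle$ analytically to the upper half-plane.

Consider the sector $\pi/4\le\arg t\le\pi/2$. For $\lambda_j>0$, write $w=2\lambda_jt=\rho e^{i\vartheta}$. Then

$$\frac{\partial}{\partial\rho}\,\mathrm{Re}\big[-\ln(1-w)-w\big]=\frac{\rho\,(\cos2\vartheta-\rho\cos\vartheta)}{|1-w|^2}\le0,$$

so the corresponding factor of $M$ has modulus at most one. For $\lambda_j<0$ the modulus is at most $e^{|\lambda_j|\mathrm{Re}\,t}$. Throughout the sector, therefore,

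$$|M(t)|\le e^{\lambda_-\mathrm{Re}\,t},\qquad|1-2\lambda_jt|\ge1/\sqrt2,\qquad\mathrm{Re}\,t^2\le0.$$

Let $\phi_h$ be the centered Gaussian density of width $h>0$. Fourier inversion gives

$$\langle\phi_h(D-v)\rangle=\frac1\pi\,\mathrm{Im}\int_0^{i\infty}M(t)\,e^{h^2t^2/2-vt}\,dt.$$

The same formula holds for $\langle\xi_j^2\phi_h(D-v)\rangle$, with an extra factor $(1-2\lambda_jt)^{-1}$ in the integrand.

For $v>\lambda_-$ the integrands decay exponentially in $|t|$, uniformly in the sector. Rotating the contour to $\arg t=\pi/4$ yields

$$\langle\phi_h(D-v)\rangle\le\frac{\sqrt2}{\pi(v-\lambda_-)},\qquad\langle Y^2\phi_h(D-v)\rangle\le\frac2{\pi(v-\lambda_-)}.\tag{26}$$

The second bound is obtained first for $Y=\xi_j$. It extends to every unit-variance linear combination, since the mixed terms vanish by sign symmetry.

Now let all $\lambda_j\ge0$. Integrating the first bound over $v$ and letting $h\to0$ proves (12).

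For (13), put $D_r=D+r(Y^2-1)$. This is a centered quadratic form whose matrix is a rank-one perturbation of a positive semidefinite matrix. It has at most one negative eigenvalue, and $\lambda_-\le\max(-r,0)$. Applying (26) in its eigenbasis gives, for $u<1$,

$$P\big(|D+h\xi-1|<uY^2\big)=\int_{-u}^u\big\langle Y^2\phi_h\big(D_r-(1-r)\big)\big\rangle\,dr\le\frac2\pi\big[u-\ln(1-u)\big].$$

For $u\le1/4$ the right-hand side is below $1.4u$. Fatou's lemma as $h\to0$ completes the proof.

### B. Existence of the Sensitivities

Let $0<\varepsilon\le1$, $m\ge1$ and $g^2=16m/\varepsilon$. The moments required in (18) contain the reciprocals $1/H_k(g)$. They are obtained from Brownian motion stopped at a square-root boundary, a problem going back to Breiman and Shepp [11]. Gauss quadrature then makes the support bounded.

For $x\ge g$, put $r_k=H_{k+1}(x)/(xH_k(x))$. The Hermite recurrence gives $r_0=1$ and $r_k=1-k/(x^2r_{k-1})$. Since $x^2\ge16m$, induction shows that

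$$\tfrac12\le r_k\le1,\qquad(x/2)^k\le H_k(x)\le x^k\qquad(k\le4m).\tag{27}$$

Let $B_t$ be a Brownian motion with $B_0=g$, and let $\tau$ be the first time at which $B_t=g\sqrt t$. Almost surely $\tau>0$, and $\tau<\infty$ because $B$ reaches zero.

The process $M_k(t)=t^{k/2}H_k(B_t/\sqrt t)$ is a martingale starting at $g^k$. For $t\le\tau$ and $k\le4m$, (27) gives

$$(B_t/2)^k\le M_k(t)\le B_t^k.$$

Taking $k=4m$ shows that $\langle B_{t\wedge\tau}^{4m}\rangle\le(2g)^{4m}$. The stopped martingales with $k<4m$ are therefore uniformly integrable. With $U=\sqrt\tau$, optional stopping yields

$$\langle U^k\rangle=\frac{g^k}{H_k(g)}\qquad(0\le k\le4m-1).\tag{28}$$

Put $X=U\xi$, with $\xi$ independent of $U$. This variable has a symmetric density, and $X/g$ has the moments required in (18). By Gauss quadrature [12], there is a symmetric probability law on $m$ nodes $X_1,\dots,X_m$ which shares the moments of $X$ through order $2m-1$. It remains to show that $X_j^2\le16m$.

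Let $q$ be the polynomial of degree $m-1$ which equals one at $X_j$ and vanishes at the other nodes. Exactness of the quadrature gives $\langle Xq(X)^2\rangle=X_j\langle q(X)^2\rangle$. By Cauchy–Schwarz,

$$X_j^2\le\frac{\langle X^2q(X)^2\rangle}{\langle q(X)^2\rangle}.\tag{29}$$

For any polynomial $f$ of degree below $m$, expansion in Hermite polynomials and the identity $xH_k=H_{k+1}+kH_{k-1}$ give

$$\langle\xi^2f(\xi)^2\rangle\le(\sqrt m+\sqrt{m-1})^2\langle f(\xi)^2\rangle\le(4m-2)\langle f(\xi)^2\rangle.\tag{30}$$

Define $\Psi(u)=\langle q(u\xi)^2\rangle$ for $u>0$. Conditioning on $U$ in (29) and using (30) gives

$$X_j^2\le(4m-2)\,\frac{\langle U^2\Psi(U)\rangle}{\langle\Psi(U)\rangle}.$$

Gaussian integration by parts and (30) also give

$$u\Psi'(u)=\big\langle(\xi^2-1)\,q(u\xi)^2\big\rangle\le(4m-3)\Psi(u).$$

Thus $\Psi(u)/u^{4m-3}$ is non-increasing. Under the law of $U$ reweighted by $U^{4m-3}$, this function has non-positive covariance with the increasing function $U^2$. Using (28), and (27) at $x=g$,

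$$\frac{\langle U^2\Psi(U)\rangle}{\langle\Psi(U)\rangle}\le\frac{\langle U^{4m-1}\rangle}{\langle U^{4m-3}\rangle}=\frac1{r_{4m-3}\,r_{4m-2}}\le4.$$

Hence $X_j^2\le16m$. The values $y=X_j/g$, taken with the quadrature weights, satisfy $y^2\le\varepsilon$ and (18).
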